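# The complexity of k-means clustering on few convex layers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study exact k-means clustering of $n$ points in the plane in terms of the number $\ell$ of their convex layers. We solve the problem in time $n^{O(\ell\log k)}$, up to a factor polynomial in the bit length, and in polynomial time when $\ell=1$. Already for $\ell=2$ there is no polynomial-time algorithm unless FPT = W[1], and the exponent cannot be made $o(\log n)$ unless cliques of size $\log N$ in $N$-vertex graphs can be detected in time $N^{o(\log N)}$. So for every fixed bound $\ell\ge2$ on the number of layers, the problem is neither in P nor NP-hard, provided that FPT ≠ W[1] and NP is not contained in quasi-polynomial time.

## 1 Introduction

The k-means problem asks for a partition of a point set into $k$ clusters with the least total squared distance from the points to the means of their clusters. On a line it is solved by dynamic programming [5]. In the plane it is NP-hard, as shown by Mahajan, Nimbhorkar and Varadarajan [11] and by Vattani [14]. Vattani's instance is a stack of rows of weighted points, with a few rows for each set of an exact cover instance. A single row is easy, so it is natural to ask how deep the stack has to be. We allow the rows to bend, and measure depth as follows.

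**Definition 1.** *For a finite set $S\subset\mathbb R^2$ and $i\ge 1$, let $K_i$ be the convex hull of $S\setminus(S_1\cup\dots\cup S_{i-1})$, and let $S_i$ be the set of points of $S$ on the boundary $\partial K_i$. The nonempty sets $S_1,\dots,S_\ell$ are the* convex layers *of $S$.*

Points on $r$ parallel lines have at most $\lceil r/2\rceil$ layers. We write $\mu(C)$ for the mean of a cluster $C$, and $\mathrm{cost}(C)=\sum_{p\in C}\|p-\mu(C)\|^2$.

**Definition 2.** *An instance of planar k-means consists of a set $S\subset\mathbb Q^2$ of $n$ points, an integer $2\le k\le n$ and a rational $L$. It asks whether $S$ has a partition into at most $k$ clusters of total cost at most $L$. Its bit length is denoted by $B$.*

We prove two theorems.

**Theorem 3.** *If $S$ has $\ell$ convex layers, an optimal clustering can be found in time $n^{O(\ell\log k)}B^{O(1)}$. If $\ell=1$, it can be found in polynomial time. Both statements also hold for points with positive rational weights.*

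**Theorem 4.** *Given a graph with $N$ vertices and an integer $m\geq 2$, one can construct in time $(2^mN)^{O(1)}$ an instance of planar k-means that is a yes-instance if and only if the graph has a clique of size $m$. Its points are distinct and unweighted, and they form two convex layers.*

The next statements follow at once.

**Corollary 5.** *Fix $\ell\ge 2$ and consider planar k-means on at most $\ell$ convex layers.*

*(a) It is not in P unless FPT = W[1].*

*(b) It has no $n^{o(\log n)}B^{O(1)}$-time algorithm unless cliques of size $\lceil\log_2N\rceil$ can be detected in time $N^{o(\log N)}$.*

*(c) It is not NP-hard unless every problem in NP can be solved in quasi-polynomial time.*

Part (c) remains true for polylogarithmic $\ell$, so under its assumption no reduction like that of [14] can get by with polylogarithmically many rows. We phrase the lower bounds in terms of cliques because a refutation of the Exponential Time Hypothesis has been announced; see the discussion in [4].

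For arbitrary planar inputs, Inaba, Katoh and Imai [10] gave an $n^{O(k)}$ algorithm. Recent work achieves $n^{O(k/(\log k)^{2/3})}$ [4] and $2^{O(\sqrt n\log^3n)}$ [3]. We know of no earlier bound for k-means in terms of convex layers. The parameter has been used for minimum weight triangulation [2] and for counting triangulations [1], and these problems are polynomial for every fixed $\ell$.

Our algorithm carries the outward paths of [1, 2] from triangulations over to Voronoi diagrams. As in [4], it cuts cells into fans of triangles. It optimizes a center by listing parametric shortest paths, a method used for stochastic routing in [13]. Our reduction adapts the recursive construction of Carstensen [6] and Mulmuley and Shah [12], made planar by Gajjar and Radhakrishnan [8], which produces many parametric shortest paths. Its geometric part generalizes the two shifted clusterings of a row in [14].

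We will use two standard identities. For any cluster $C$, any $a\in\mathbb R^2$ and any new point $q$,

$$\mathrm{cost}(C)=\sum_{p\in C}\|p-a\|^2-\frac1{|C|}\Big\|\sum_{p\in C}(p-a)\Big\|^2, \tag{1}$$

$$\mathrm{cost}(C\cup\{q\})-\mathrm{cost}(C)=\frac{|C|}{|C|+1}\,\|q-\mu(C)\|^2. \tag{2}$$

In an optimal clustering every point belongs to a nearest mean. When the points are distinct, this mean is strictly nearest. Indeed, a tie at positive distance gives an improving move by (2), and two clusters with equal means could be merged at no cost, freeing a cluster.

## 2 Algorithm

We first describe the subproblems and prove that they suffice. Weights change nothing in this section, so we leave them out of the notation.

Order each layer $S_i$ cyclically along $\partial K_i$. If $K_i$ is a segment, close up the linear order into a cycle.

**Definition 6.** *A set $X\subseteq S$ is a* slice *if, for every $i$, the points of $X\cap S_i$ are cyclically consecutive. The intersection may be empty or all of $S_i$.*

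There are at most $(n^2+1)^\ell$ slices.

For the analysis, fix $k$ optimal centers and a square $K_0$ whose interior contains them and $S$. The Voronoi diagram cuts $K_0$ into $k$ convex polygons, the *cells*, each with at most $k+3$ sides. Their corners and sides form a plane graph $G$. Translate the square and the cells by a small generic vector, so that

- no vertex of $G$ lies on $\partial K_i$ for any $i\ge1$;
- no line through two vertices of $G$ contains a point of $S$.

If the vector is small enough, each point of $S$ lies in the interior of the cell of one of its nearest centers. The cells therefore define an optimal clustering.

**Lemma 7.** *The graph $G$ has a spanning tree $\mathcal T$, rooted on $\partial K_0$ and containing all edges of $\partial K_0$ but one, with the following property. For each $i\ge1$, the path from any vertex to the root meets $K_i$ in an initial portion of the path, possibly empty.*

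*Proof.* Call an edge, traversed from $x$ to $y$, *outward* if every $K_i$ ($i\geq 1$) that it meets contains $x$. By convexity, a path of outward edges meets each $K_i$ in an initial portion.

We claim that every vertex $x$ in the interior of $K_0$ has an outward path to $\partial K_0$. We use induction on the largest $d\ge 0$ with $x\in K_d$. Choose a linear function $g$ that is constant on no edge and, if $d<\ell$, satisfies $g(x)>\max_{K_{d+1}}g$. At an interior vertex, consecutive edges form angles smaller than $\pi$, so $g$ increases along one of them. Follow such edges from $x$. The path never meets $K_{d+1}$, so its edges are outward as long as they start in $K_d$. It repeats no vertex, so it reaches either $\partial K_0$ or a vertex outside $K_d$. In the second case we continue by induction.

Now let every interior vertex select the first edge of an outward path to $\partial K_0$ with the fewest edges. Add all edges of $\partial K_0$ but one; these meet no $K_i$ with $i\ge 1$. The result is the required tree. □

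Let $x,y$ be two corners of the same cell. If the segment $xy$ is not an edge of $\mathcal T$, it forms a simple closed curve together with the path from $x$ to $y$ in $\mathcal T$. Let $S(x,y)$ be the set of points of $S$ inside this curve. If $xy$ is an edge of $\mathcal T$, let $S(x,y)=\emptyset$.

**Lemma 8.** *The set $S(x,y)$ is a slice.*

*Proof.* The curve $\gamma$ consists of the segment $xy$ and the paths from $x$ and $y$ to their lowest common ancestor. The segment meets $K_i$ in a connected set. By Lemma 7, each of the two paths either misses $K_i$ or meets it in a connected set containing an endpoint of the segment. Hence $\gamma\cap K_i$ is empty, all of $\gamma$, or a single arc (possibly a point).

By genericity, $\gamma$ meets $\partial K_i$ only in transversal crossings, and each crossing is an endpoint of that arc. There are thus at most two crossings, and the points of $S_i$ inside $\gamma$ are cyclically consecutive. □

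We also need a bound on parametric shortest paths. For one parameter it is due to Gusfield [9], and for several parameters see Chillara, Gajjar and Raja [7]. We claim no novelty for it, but include a proof of the form we use.

**Lemma 9.** *Consider a directed multigraph with at most $V\ge2$ nodes and at most $V$ arcs, whose arc lengths are rational affine functions of $z\in\mathbb R^3$, and let $h\ge1$. In time $V^{O(h)}$, times a polynomial in the bit length, one can compute a list of walks with $2^h$ arcs that contains a shortest such walk for every $z$ and every pair of nodes joined by one.*

*Proof.* For $j=0,\dots,h$ we maintain open convex polyhedra whose closures cover $\mathbb R^3$. Each has a table that gives, for every pair of nodes joined by a walk with $2^j$ arcs, one such walk that is shortest throughout the polyhedron. By continuity it is also shortest on the closure.

For $j=0$ we start from $\mathbb R^3$, and the candidates for a pair are the arcs joining it. To pass from $j$ to $j+1$ inside one polyhedron, the candidates for a pair are the concatenations of two table entries, one for each middle node. In both cases a pair has at most $V$ candidates.

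For every two candidates of a pair whose difference is not constant, draw the plane on which they tie. These at most $V^4$ planes cut the polyhedron into $O(V^{12})$ pieces, which we find by inserting the planes one at a time and using linear programming. In each piece, each pair has a candidate that is best throughout. At the end there are $V^{O(h)}$ polyhedra, and we output all their tables. □

We can now give the algorithm. For every slice $X$ and $j=0,\dots,k$ it stores a partition of $X$ into at most $j$ clusters, whose cost we call $\mathrm{val}(X,j)$. We set $\mathrm{val}(\emptyset,0)=0$, and $\mathrm{val}(X,0)=\infty$ for $X\neq\emptyset$.

For $j\ge1$, build a directed multigraph $\mathcal D_j$ whose nodes are the pairs $(X,i)$ with $X$ a slice and $0\le i<j$. For all slices $X\subseteq X'$ and $Y\subseteq X'\setminus X$, and all $i\le i'<j$ with $\mathrm{val}(Y,i'-i)<\infty$, add an arc from $(X,i)$ to $(X',i')$ of length

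$$\mathrm{val}(Y,i'-i)+\sum_{p\in X'\setminus(X\cup Y)}\|p-c\|^2 .$$

Here $c\in\mathbb R^2$ is a parameter. Note that every node has a loop of length zero.

A walk from $(\emptyset,0)$ to $(X,j-1)$ defines a partition of $X$ into at most $j$ clusters: use the stored partitions of the sets $Y$, and put all remaining points of $X$ into one cluster. The cost of this partition is the minimum over $c$ of the length of the walk. For $(X,j)$ we store the best partition given by a walk with $2^h$ arcs, where $h=\lceil\log_2(k+2)\rceil$.

The lengths are affine in $z=(c,\|c\|^2)$, and $\mathcal D_j$ has size $n^{O(\ell)}$. So Lemma 9 finds this partition in time $n^{O(\ell\log k)}B^{O(1)}$. Every finite stored value is the cost of a partition of a subset of $S$, and therefore has $B^{O(1)}$ bits. The first part of Theorem 3 now reduces to the next lemma.

**Lemma 10.** *The value $\mathrm{val}(S,k)$ is the optimal cost.*

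*Proof.* By planar duality, the edges of $G$ outside $\mathcal T$ form a spanning tree of the dual graph. Root it at the outer face, which has a single child. For a cell $P$, let $v_0,\dots,v_r$ be its corners in order, where $v_0v_r$ is the side leading to its parent. The cycle that this side forms with $\mathcal T$ encloses exactly $P$ and its descendants. Let $k_P$ be the number of these cells, and let $X_P=S(v_0,v_r)$.

We show by induction that $\mathrm{val}(X_P,k_P)$ is at most the total cost of the clusters in these cells. Put $X_0=\emptyset$, and for $1\le j\le r$ put $X_j=S(v_0,v_j)$ and $Y_j=S(v_{j-1},v_j)$. These are slices by Lemma 8. If $v_{j-1}v_j$ is in $\mathcal T$, then $Y_j$ is empty. Otherwise $Y_j=X_{P'}$ for a child $P'$ of $P$, and each child occurs once.

Add the diagonals $v_0v_j$ to $G$. Then $\mathcal T$ is still a spanning tree, and in the new dual tree the triangle $v_0v_{j-1}v_j$ has its parent across $v_0v_j$. Therefore $X_j$ is the disjoint union of $X_{j-1}$, $Y_j$ and the points of $S$ in this triangle (for $j=1$ there is no triangle).

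So $X_0,\dots,X_r$ give a walk from $(\emptyset,0)$ to $(X_P,k_P-1)$ in $\mathcal D_{k_P}$, which spends $k_{P'}$ clusters on each child $P'$ and whose remaining cluster is $S\cap P$. It has $r\le k+2$ arcs, and we pad it with loops. This completes the induction. For the child of the outer face we have $X_P=S$ and $k_P=k$. □

For a single layer, the parametric search can be avoided. Call a maximal run of cyclically consecutive points outside a cluster a *gap* of that cluster.

**Lemma 11.** *If $\ell=1$, every cluster $C$ of an optimal clustering has at most three gaps.*

*Proof.* If $S$ is collinear the clusters are intervals, so assume it is not. The clusters lie in the open Voronoi cells of their means, which are convex and disjoint. Put the origin at $\mu(C)$.

Take two gaps $\Gamma,\Gamma'$ and points $p,p'\in C$ that separate them in the cyclic order. The segment $pp'$ lies in the open cell of $C$. It is not contained in $\partial K_1$, since it would then contain one of the two gaps. So it cuts $K_1$ in two, and every segment from $\mathrm{conv}\,\Gamma$ to $\mathrm{conv}\,\Gamma'$ meets it. In particular, no other cluster meets two gaps.

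Choose a cluster in each gap, and let $z,z'$ be the means of those chosen in $\Gamma,\Gamma'$. Some point $x=\alpha z+(1-\alpha)z'$ with $0\le\alpha\le1$ lies on $pp'$. Hence $2\langle x,z\rangle<\|z\|^2$ and $2\langle x,z'\rangle<\|z'\|^2$. If $\langle z,z'\rangle\ge0$, these give $\alpha<1/2$ and $1-\alpha<1/2$, which is impossible. The chosen means thus have pairwise negative inner products, and the plane holds at most three such vectors. □

To finish the proof of Theorem 3, number the points along the layer. Suppose that an interval $I$ of this linear order is a union of $j$ optimal clusters, and let $C$ be the cluster of its first point. The maximal intervals of $I\setminus C$ lie in different gaps of $C$. So there are at most three of them, and each is a union of optimal clusters. A dynamic program over the pairs $(I,j)$ can try all choices of these intervals and all ways to distribute $j-1$ clusters among them. It runs in polynomial time.

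## 3 Reduction

The reduction passes through a problem about integer sequences.

**Definition 12.** *Let $1\le R<M$ be integers. A* staircase *is a sequence $s=(s_0,\dots,s_M)$ with $s_0=0$, $s_M=R$ and $s_i-s_{i-1}\in\{0,1\}$. Given tables $f_i:\{0,\dots,R\}\to\mathbb Q$ and rationals $\theta_i$ for $1\le i<M$, its* energy *is*

$$E(s)=\sum_i f_i(s_i)-\Big(\sum_i\theta_is_i\Big)^2 .$$

The proof of the next lemma uses the threefold recursion of [8, 12]. We choose the coefficients so that all the intended sequences have exactly the same energy before the graph is taken into account.

**Lemma 13.** *Given a graph with $N$ vertices and $m\ge2$, one can compute in time $(2^mN)^{O(1)}$ the data of Definition 12 and a rational $\tau>0$ such that the minimum energy is $0$ if the graph has an $m$-clique, and at least $\tau$ otherwise.*

*Proof.* We use the values

$$J=3^m,\qquad D=4N^3,\qquad \Lambda=32J^3D^2,\qquad \epsilon_r=\Lambda^{-r},\qquad \tau=\frac{\epsilon_m^2}{4J}.$$

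Let $\omega_0$ be the empty word, and let $\omega_r=\omega_{r-1}\uparrow_r\omega_{r-1}\downarrow_r\omega_{r-1}$. The letters $\uparrow_r$ and $\downarrow_r$ have *level* $r$. The word $\omega_m$ has $J-1$ letters, of which $n_r=2\cdot3^{m-r}$ have level $r$. Let $U_r$ be the set of positions of $\uparrow_r$.

Give each position $p$ a *digit* $d_p\in\{0,\dots,D\}$. Define *heights* by $h_0=0$ and $h_p=h_{p-1}\pm d_p$, with $+$ for an up arrow and $-$ for a down arrow. A level is *uniform* if all its digits are equal. Let $\bar d_r$ and $\mathrm{Var}_r$ be the mean and variance of the digits of level $r$. Put $Z_r=\sum_{r'=r}^m\epsilon_{r'}\bar d_{r'}$ and $Z_{m+1}=0$.

*Forcing uniformity.* The word $\omega_m$ consists of copies of $\omega_r$, with one letter of level greater than $r$ between consecutive copies. Suppose that levels $1,\dots,r$ are uniform. Then the copy containing $p\in U_r$ begins and ends at height $h_{p-1}$. So each digit of level greater than $r$ is, up to a fixed sign, the difference of these heights for the two neighboring copies. Substituting into $Z_{r+1}$, we get

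$$Z_{r+1}=\sum_{p\in U_r}\gamma_ph_{p-1}\quad\text{whenever levels }1,\dots,r\text{ are uniform}. \tag{3}$$

The coefficients $\gamma_p$ do not depend on the digits. Each is a sum of at most two terms $\pm\epsilon_{r'}/n_{r'}$ with $r'>r$, so $|\gamma_p|\le\epsilon_{r+1}$. For arbitrary digits, define

$$Q=\sum_{r=1}^m\Big(\frac{\epsilon_r^2}{n_r}\sum_{p\text{ of level }r}d_p^2+2\epsilon_r\sum_{p\in U_r}\gamma_ph_{p-1}d_p\Big).$$

Since $Z_1^2=\sum_r(\epsilon_r^2\bar d_r^{\,2}+2\epsilon_r\bar d_rZ_{r+1})$, we have

$$Q-Z_1^2=\sum_{r=1}^m\big(\epsilon_r^2\,\mathrm{Var}_r+\rho_r\big),\qquad \rho_r=2\epsilon_r\Big(\sum_{p\in U_r}\gamma_ph_{p-1}d_p-\bar d_rZ_{r+1}\Big).$$

By (3), the $r$-th summand vanishes if levels $1,\dots,r$ are uniform. So $Q-Z_1^2=0$ when all levels are uniform.

Otherwise let $r$ be the first level that is not. At least $n_r-1$ pairs of its digits differ, so $\mathrm{Var}_r\ge(n_r-1)/n_r^2\ge1/(2J)$. For every $r'$, the bounds $|h_p|\le JD$ and $0\le Z_{r'+1}\le2D\epsilon_{r'+1}$ give $|\rho_{r'}|\le4J^2D^2\epsilon_{r'}^2/\Lambda$. Hence $\sum_{r'\ge r}|\rho_{r'}|\le\epsilon_r^2/(4J)$, and $Q-Z_1^2\ge\epsilon_r^2/(4J)\ge\tau$.

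*Testing for a clique.* Encode the vertex $v\in\{1,\dots,N\}$ by $z(v)=v+3Nv^2\le D$. The sum $z(v)+z(v')$ determines $v+v'$ and $v^2+v'^2$, and hence the unordered pair $v,v'$.

For each $A\subseteq\{1,\dots,m\}$, some prefix of $\omega_m$ has one more $\uparrow_r$ than $\downarrow_r$ for $r\in A$, and equally many for $r\notin A$. This follows by induction: stop in the middle copy of $\omega_{m-1}$ if $m\in A$, and in the first copy otherwise. Let $p_A$ be the length of such a prefix. When all levels are uniform, $h_{p_A}=\sum_{r\in A}\bar d_r$.

For each $A$ with $|A|=1$, charge a penalty of $1$ unless $h_{p_A}$ is the code of a vertex. For each $A$ with $|A|=2$, charge $1$ unless $h_{p_A}=z(v)+z(v')$ for an edge $vv'$. Let $E'$ be $Q-Z_1^2$ plus all penalties. Then $E'=0$ if the levels are uniform and their digits encode an $m$-clique, and $E'\ge\tau$ in every other case.

*Passing to staircases.* For $p\in U_r$ we have $2h_{p-1}d_p=h_p^2-h_{p-1}^2-d_p^2$. So $Q$ equals $\sum_p\kappa_pd_p^2$ plus functions of single heights, where $\kappa_p\ge\epsilon_r^2/n_r-\epsilon_r\epsilon_{r+1}>0$ for $p$ of level $r$.

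Let $M=(J-1)D$ and $R=M/2$. Split the increments of a staircase into $J-1$ consecutive groups of $D$. Let $y_{p,1},\dots,y_{p,D}$ be the bits of group $p$, complemented if letter $p$ is a down arrow, and put $d_p=\sum_jy_{p,j}$. Then $h_p$ differs from $s_{pD}$ by a constant, and $Z_1$ is affine in $s$.

Define $E$ by replacing each term $\kappa_pd_p^2$ of $E'$ with $\kappa_p\sum_j(2j-1)y_{p,j}$. The new term is affine in $s$. It is at least the old one, with equality when the ones come first. Thus $E\ge E'$. After the constant term of $Z_1$ is expanded out of the square, $E$ has the form of Definition 12. Finally, the uniform digits of a clique end at height $0$, which means $s_M=R$. So they are realized by a staircase of energy $0$. □

We now turn to the point set. Multiplying the $\theta_i$ by a small rational $\alpha>0$, and the $f_i$ and $\tau$ by $\alpha^2$, we may assume $|\theta_i|\le1$ and $|f_i|\le1$. We first build a multiset, and separate its points at the end.

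One row of clusters will store the staircase, and one further cluster will compute the square in the energy. The two communicate through points on a parabola, whose directrix is the row and whose focus is the further cluster.

The row has *sites* $t=1,\dots,T$. There are $M$ *step sites*, including the first and the last site. Between the $i$-th and the $(i+1)$-th step site lies *section* $i$. It consists of two *tuning sites*, followed by *groups* $e=1,\dots,R$ of eight *spoke sites* each. So $T=M+(M-1)(8R+2)$. The sites of each group receive the signs

$$\sigma_t=+1,-1,-1,+1,-1,+1,+1,-1$$

in this order. Let $b_t=1$ for step sites and $b_t=0$ for all other integers $t$. Put

$$H=8T,\qquad F=(0,H),\qquad u_t=\frac{4t^2+H^2}{2H},\qquad k=T+3 .$$

The point $(2t,u_t)$ is at distance exactly $u_t$ from both $F$ and $(2t,0)$.

Let $w=T^{c}$ for a sufficiently large integer constant $c$. We write $\tilde O(x)$ for a quantity of absolute value at most $T^{O(1)}x$, where the exponent does not depend on $c$. For a spoke site $t$ in a group numbered $e$, let

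$$a_t=2t+\frac{\sigma_tu_t}{w}-\frac{2e-1-R}{w^2}.$$

For all other $0\le t\le T+1$, let $a_t=2t$. The points are the following.

- **Anchors.** There are $w^2-R$ copies of $(a_t,0)$ for each site $t$, $w^4$ copies of $F$, and $w^2$ copies of each of $(-H,0)$ and $(H,0)$. This makes $k$ anchors.
- **Contacts.** For $0\le t\le T$, contact $t$ consists of $R$ points on the horizontal axis, with abscissas
$$\frac{a_t+a_{t+1}}2+\frac{\xi_{t,j}}{w^2},\qquad \xi_{t,j}=2j-1-R+\frac{b_{t+1}-b_t}4\qquad(1\le j\le R).$$
A contact next to a site of section $i$ is a *contact of section $i$*.
- **Spokes.** Each spoke site $t$ has one point at $(2t,u_t)$. The first spoke of every group of section $i$ is then shifted horizontally by $\theta_i/w^4$.

Later we will *tune* the instance. This moves, by $\tilde O(w^{-3})$ along the axis, one copy of the anchor of each tuning site and the points of each contact between two tuning sites. Lemmas 15–17 hold both before and after tuning.

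**Definition 14.** *A clustering is* regular *if it has one cluster for each anchor, containing all copies of that anchor, and the following hold.*

- *The first $x_t$ points of contact $t$ are with site $t$ and the others with site $t+1$, for some integers $x_t$ with $x_0=0$ and $x_T=R$.*
- *Every spoke is with its own site or with $F$.*

*For a staircase $s$, let $\mathcal C(s)$ be the following regular clustering. On all contacts of section $i$ we have $x_t=s_i$. From group $e$ of section $i$, the cluster of $F$ takes the four positive spokes if $s_i\ge e$, and the four negative spokes otherwise.*

**Lemma 15.** *Every optimal clustering is regular.*

*Proof.* Assigning each point to a nearest anchor costs $\tilde O(1)$. Every anchor has at least $w^2/2$ unmoved copies, so in an optimal clustering some mean is within $\tilde O(1/w)$ of it. The anchors are more than $1$ apart, so this matches the $k$ means with the $k$ anchors.

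Up to errors $\tilde O(1/w)$, we may therefore compute squared distances with the means of the sites at $(2t,0)$, the other means at their anchors, the contacts at $(2t+1,0)$ and the spokes at $(2t,u_t)$. For these positions, every assignment of a point to a cluster not allowed by Definition 14 is worse than an allowed one by at least $1$. So it does not occur.

Finally, the squared distance to the mean of site $t$, minus that to the mean of site $t+1$, strictly increases along the axis. The points of a contact are $2/w^2$ apart before tuning, so tuning preserves their order. Hence site $t$ takes an initial part of contact $t$. □

**Lemma 16.** *Write $\Delta_t=x_t-x_{t-1}$. There is a number $L_0$ such that every regular clustering costs*

$$L_0+\frac1{w^2}\sum_{t=1}^T\Delta_t(\Delta_t-b_t)+\tilde O(w^{-3}).$$

*Proof.* Moving one point by $\varepsilon\le1$ changes the cost of a clustering by $O(H\varepsilon)$, so we may ignore the tuning. We first leave out the spokes.

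The cluster of site $t$ then has $w^2+\Delta_t$ points, whose displacements from $a_t$ add up to $x_{t-1}+x_t-R+\tilde O(1/w)$. Apply (1) to it with $a=(a_t,0)$. For $1\le t<T$, point $j$ of contact $t$ contributes

$$2(a_{t+1}-a_t)\,\xi_{t,j}/w^2=4\xi_{t,j}/w^2+\tilde O(w^{-3})$$

more to the first sum in (1) when it is with site $t$ than when it is with site $t+1$. So, up to a constant and an error $\tilde O(w^{-3})$, the total cost is $w^{-2}$ times

$$\sum_{t=1}^{T-1}\Big(4x_t^2-4Rx_t+(b_{t+1}-b_t)x_t\Big)-\sum_{t=1}^T(x_{t-1}+x_t-R)^2 .$$

Use $(x_{t-1}+x_t)^2=2x_{t-1}^2+2x_t^2-\Delta_t^2$, and sum the terms with $b_t$ by parts. Since $x_0$ and $x_T$ are fixed, the expression equals $\sum_t\Delta_t(\Delta_t-b_t)$ plus a constant.

Now insert the spokes one at a time. The mean of a spoke site $t$ of group $e$ has abscissa $\mu_t$ with

$$\mu_t-2t=\frac{\sigma_tu_t}w+\frac{x_{t-1}+x_t-2e+1}{w^2}+\tilde O(w^{-3}).$$

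By (2), adding its spoke to it costs

$$u_t^2-\frac{u_t^2}{w^2}+(\mu_t-2t)^2+\tilde O(w^{-4})=u_t^2+\frac{2\sigma_tu_t\,(x_{t-1}+x_t-2e+1)}{w^3}+\tilde O(w^{-4}). \tag{4}$$

The cluster of $F$ has at least $w^4$ points, and its mean is within $\tilde O(w^{-4})$ of $F$ whichever spokes it holds. Adding the spoke there costs

$$u_t^2+\tilde O(w^{-4}). \tag{5}$$

Both amounts are $u_t^2+\tilde O(w^{-3})$, which proves the lemma. □

**Lemma 17.** *Every optimal clustering is $\mathcal C(s)$ for some staircase $s$.*

*Proof.* Each $\Delta_t(\Delta_t-b_t)$ is a nonnegative integer, and all of them vanish in a clustering $\mathcal C(s)$. By Lemmas 15 and 16, they all vanish in an optimal clustering. So $\Delta_t\in\{0,1\}$ at step sites and $\Delta_t=0$ elsewhere. The contacts of section $i$ thus have a common value $s_i$, and these values form a staircase.

Consider a spoke of group $e$ in section $i$. The integer $2s_i-2e+1$ is odd, so the difference between (4) and (5) has the sign of $\sigma_t(2s_i-2e+1)$. By optimality, the spoke is with $F$ exactly when this sign is positive. This is the rule in Definition 14. □

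It remains to make the cost of $\mathcal C(s)$ follow $E(s)$. The error terms above are far larger than the differences that we need to detect. We will show that they are sums of functions of single variables, and then cancel them. Let

$$W=w^4+4R(M-1),\qquad \lambda=\frac1{w^8W}.$$

**Lemma 18.** *In polynomial time one can tune the instance and compute a rational $L_2$ such that, for every staircase $s$, the cost of $\mathcal C(s)$ is within $\lambda\tau/8$ of $L_2+\lambda E(s)$.*

*Proof.* We start with the untuned instance. The positive and negative spokes of a group have offsets $\{0,3,5,6\}$ and $\{1,2,4,7\}$. This is Prouhet's partition: the two sets have the same size, sum and sum of squares. As $u_t$ is quadratic in $t$, the positive spokes of a group in section $i$ add up to the same vector as the negative ones, plus $(\theta_i/w^4,0)$.

So in $\mathcal C(s)$ the cluster of $F$ has exactly $W$ points, and their sum is a fixed vector plus $(w^{-4}\sum_i\theta_is_i,0)$. By (1), its cost is exactly $-\lambda(\sum_i\theta_is_i)^2$ plus a sum of functions of single variables $s_i$.

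The cost of the cluster of a site in section $i$ depends only on $s_i$. The cost for the $i$-th step site depends on $(s_{i-1},s_i)$, which is one of $(0,0),(0,1),(1,1),(1,2),\dots$ These pairs are the edges of a path in the bipartite graph of values of the two variables. Solving along the path, we can write any function of them as a function of $s_{i-1}$ plus a function of $s_i$. Altogether,

$$\Psi(s):=\mathrm{cost}(\mathcal C(s))+\lambda\Big(\sum_i\theta_is_i\Big)^2=L_1+\sum_{i=1}^{M-1}g_i(s_i)$$

for some number $L_1$ and functions $g_i$.

The possible values of $s_i$ range from $\max(0,i-M+R)$ to $\min(i,R)$. Normalize $g_i$ to be zero at the least of them, and set it to zero outside this range. For every other value $v$ in the range, there are two staircases that differ only at index $i$, where they equal $v-1$ and $v$: take $s_{i-1}=v-1$ and $s_{i+1}=v$. So $g_i(v)-g_i(v-1)$ is a difference of two values of $\Psi$. This lets us compute the $g_i$ and $L_1$ exactly. By Lemma 16 we have $\Psi(s)=L_0+\tilde O(w^{-3})$, so it also gives $g_i=\tilde O(w^{-3})$.

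Now let $t,t+1$ be the tuning sites of section $i$. Let $p_0$ be a copy of the anchor of $t$, let $p_1,\dots,p_R$ be contact $t$, and let $p_{R+1}$ be a copy of the anchor of $t+1$. Given numbers $\delta_0,\dots,\delta_R$, put $\delta_{-1}=\delta_{R+1}=0$ and move each $p_j$ to the right by $\delta_j-\delta_{j-1}$.

If $s_i=v$, the clusters of $t$ and $t+1$ have $w^2$ points each. Their sums of abscissas $A_v$ and $A'_v$ depend only on $v$, and they become $A_v+\delta_v$ and $A'_v-\delta_v$. No other cluster changes. By (1) with $a=0$, the cost of $\mathcal C(s)$ changes by the change in $\sum_j\|p_j\|^2$, which does not depend on $s$, plus

$$\frac{2\delta_v\,(A'_v-A_v-\delta_v)}{w^2}. \tag{6}$$

We have $(A'_v-A_v)/w^2=2+\tilde O(1/w)$. So (6), as a function of $\delta_v\in[-1,1]$, vanishes at zero and has derivative between $3$ and $5$. By bisection we find a rational $\delta_v=\tilde O(w^{-3})$ for which (6) is within $\lambda\tau/(8M)$ of $\lambda f_i(v)-g_i(v)$.

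Do this for all $i$ and $v$, and let $L_2$ be $L_1$ plus the total change in the squared norms of the points. The claimed estimate follows by summing over $i$. □

All points except the spokes lie on the boundary of the triangle with corners $F$ and $(\pm H,0)$. Slide coincident copies apart along this boundary, leaving one copy at each corner. Moves of length at most $\varepsilon$ change the cost of every clustering by $O(nH\varepsilon)$, and we take $\varepsilon$ so that this is at most $\lambda\tau/8$. Let $S$ be the resulting set, and let $L=L_2+\lambda\tau/2$. Theorem 4 is a consequence of the last lemma.

**Lemma 19.** *The instance $(S,k,L)$ is constructed in time $(2^mN)^{O(1)}$ and has two convex layers. It is a yes-instance if and only if the graph has an $m$-clique.*

*Proof.* We have $n=O(w^4)=T^{O(1)}$ and $T=(2^mN)^{O(1)}$. Every step takes time polynomial in $T$ and in the length of the output of Lemma 13.

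Since $0<2t\le H/4$ and $H/2\le u_t\le17H/32$, the spokes lie in the interior of the triangle. So the first layer consists of all the other points. Before their shifts, the spokes lie on a parabola, and any three of them span a triangle of area at least $4/H$. Shifts of at most $w^{-4}$ do not change the orientation of such a triangle. The spokes are therefore in convex position and form the second layer.

By Lemmas 17 and 18 and the choice of $\varepsilon$, the optimal cost is within $\lambda\tau/4$ of $L_2+\lambda\min_sE(s)$. By Lemma 13, it is at most $L_2+\lambda\tau/4<L$ if there is an $m$-clique, and at least $L_2+3\lambda\tau/4>L$ otherwise. □

Increasing the constant $c$ gives $k\le n^\epsilon$ for any fixed $\epsilon>0$, so parts (a) and (b) of Corollary 5 also hold under this restriction. On the other hand, unless FPT = W[1], the reduction cannot be made to use polynomially bounded integer coordinates.

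**Theorem 20.** *If $S$ is unweighted, has $\ell$ convex layers and has integer coordinates of absolute value at most $U$, an optimal clustering can be found in time $n^{O(\ell)}U^{O(1)}$.*

*Proof.* By a folklore observation (see [4]), the mean of every subset of $S$ belongs to an explicit list of at most $n(2nU+1)^2$ points. In the algorithm of Section 2, replace Lemma 9 with one ordinary shortest-walk computation for each $c$ in this list. Every walk attains its minimum length at a listed point, so we still find the best walk, and Lemma 10 applies. □
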